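# One Random Patch: A Short Proof of the Boltzmann Kernel for Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechara et al. showed that the optimal local, translation-equivariant denoiser for uniform discrete diffusion is a Boltzmann kernel over training patches. We prove this theorem in a few lines. When the position to be denoised is drawn at random, the training loss becomes a single cross-entropy and the kernel is its posterior. The argument also gives uniqueness and the exact excess loss, and it covers arbitrary windows, arbitrary group actions and masked diffusion. We also replace the proof of their memorization bound by one coupling, which shows in addition that memorization occurs on every sufficiently fine time grid.

## 1 Introduction

A diffusion model that minimizes its loss without constraints reproduces its training set. Kamb & Ganguli [2] showed, for Gaussian noise, how locality and equivariance prevent this. Bechara et al. [1] obtained the discrete counterpart. Their main result [1, Proposition 3] says that the constrained optimum weights each training patch exponentially in its Hamming distance to the observed patch.

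Their proof, the only one we know for the discrete statement, imposes the two constraints in turn. It solves the local problem at each position, proves that the loss is invariant, deduces that training is equivalent to training on an augmented dataset, and computes the local posterior of that dataset. This suggests a question:

> *Can the kernel be read directly from the training loss, with no intermediate optimization problem and no change of dataset?*

It can, once the position is treated as a hidden random variable. This viewpoint has clear precedents. For Gaussian noise and squared loss, Kamb & Ganguli [2] reduce the model to one function of a patch and optimize it by a variational calculation. They then interpret the answer as a guess of both the training image and the location. Hunt, Kamb & Ganguli [3] develop this into a framework of Bayesian denoisers with restricted, possibly random, observations. Pooling positions is also familiar from sliding-window denoising [4]. Here that interpretation serves as the entire proof. Our contributions are the following:

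- We prove the main theorem of [1] using only Bayes' rule and Gibbs' inequality (Proposition 2). The complete proof is Appendix B.1. The locality result, the invariance of the loss and the augmentation theorem are not needed.
- We obtain the optimum for any group action (Appendix B.2), for masked diffusion (Section 3) and for the GIDD loss [7] (Appendix C) in the same way.
- We give a short coupling proof of the memorization bound of [1], with a stronger conclusion (Appendix A).

## 2 The optimal denoiser for Uniform Discrete Diffusion

A sample consists of $d$ tokens from a vocabulary $\mathcal V$ of size $K\ge2$. The clean sample $x_0$ is uniform on a finite training set $D$. The noisy sample $x_t$ is obtained by passing each token independently through the channel

$$
q_t(u\mid c)=\alpha_t\mathbf 1_{\{u=c\}}+\frac{1-\alpha_t}{K}
=\frac{1-\alpha_t}{K}\,e^{\beta_t\mathbf 1_{\{u=c\}}},
\qquad
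\beta_t=\log\Big(1+\frac{\alpha_tK}{1-\alpha_t}\Big).
\tag{1}
$$

The schedule is continuous and non-increasing, with $\alpha_0=1$, $\alpha_1=0$ and $0<\alpha_t<1$ in between. The second form of (1) applies for $t>0$. It shows that the probability of corrupting a string $y$ into a string $x$ is a constant times $e^{-\beta_td_H(x,y)}$, where $d_H$ is the Hamming distance.

A denoiser assigns a distribution $p_k(\cdot\mid x)$ on $\mathcal V$ to each position $k$ and input $x$. Its loss at time $t$ is

$$
\mathcal L_t(p)=\mathbb E\sum_k-\log p_k\big(x_0^{(k)}\mid x_t\big).
\tag{2}
$$

The training objective averages (2) over time. As in [1], it is minimized separately at each $t>0$, so the denoiser may depend on $t$.

Without constraints, the optimum consists of the token marginals of the empirical posterior $q_{\rm emp}(y\mid x)\propto e^{-\beta_td_H(x,y)}$, $y\in D$ (see Appendix B.2). Ancestral sampling [5] with this denoiser memorizes.

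> **Proposition 1 (Memorization).** Let the samples of $D$ have minimum pairwise distance $\delta_D>0$. Let $\hat x$ be the output of ancestral sampling with the unconstrained optimum on a grid $1=t_N>\dots>t_0=0$. Then
> $$
> \mathbb P(\hat x\notin D)\le \mathrm{TV}\big(\mathrm{Law}(\hat x),\mathrm{Unif}(D)\big)
> \le\frac{d^2}{2}\sum_{n=2}^Nh_n^2+\frac{4d\rho}{\delta_D}+d(|D|-1)e^{-\beta_{t_1}\delta_D/2},
> \tag{3}
> $$
> where $\rho=(1-\alpha_{t_1})\frac{K-1}{K}$, $h_N=\alpha_{t_{N-1}}$, and $h_n=\frac{\alpha_{t_{n-1}}-\alpha_{t_n}}{\alpha_{t_{n-1}}(1-\alpha_{t_n})}$ for $n<N$. Suitably refined grids make the right-hand side arbitrarily small.

The bound on $\mathbb P(\hat x\notin D)$ is [1, Proposition 1]. We prove (3) in Appendix A. Nothing else depends on it.

**Locality and equivariance.** Let the positions form a periodic grid. Let $\Omega$ be any set of positions containing $0$, for example a $w\times w$ square. The *patch* of $x$ at $k$ is

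$$x[k]:=\big(x^{(k+j)}\big)_{j\in\Omega},$$

and its *center* is the entry at $j=0$. Write $\mathcal N(D)$ for the list of all $d|D|$ patches $y[k]$ with $y\in D$, repetitions included.

A denoiser is *local* if $p_k(\cdot\mid x)$ depends on $x$ only through $x[k]$. It is *equivariant* if $p_{k+g}(\cdot\mid g\cdot x)=p_k(\cdot\mid x)$ for every translation $g$, where $(g\cdot x)^{(j)}=x^{(j-g)}$.

> **Proposition 2 (Main theorem).** Among local, equivariant denoisers, $\mathcal L_t$ has the unique minimizer $p_k^\star(c\mid x)=B(c\mid x[k])$, where
> $$
> B(c\mid P)=\frac{\sum_{P_0\in\mathcal N(D)}\mathbf 1_{\{\mathrm{center}(P_0)=c\}}\,e^{-\beta_td_H(P_0,P)}}{\sum_{P_0\in\mathcal N(D)}e^{-\beta_td_H(P_0,P)}}.
> \tag{4}
> $$
> This is the unanchored local posterior: the law of the clean center given the noisy patch at a uniformly random, unobserved position.

The proof is in Appendix B.1.

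**Why the kernel appears.** A local, equivariant denoiser applies one rule to every patch and is never told where the patch came from. Its loss is therefore $d$ times its loss on a single random patch. The best prediction for that patch is the posterior, whose prior is uniform on $\mathcal N(D)$ and whose likelihood is the Boltzmann factor.

## 3 Extension to masked corruption

In masked diffusion each token is replaced by a mask symbol with probability $1-\alpha_t$, and only masked positions enter the loss. The likelihood of a noisy patch $P$ given a clean patch $P_0$ is a factor depending only on $P$, times the indicator that $P_0$ agrees with $P$ at all visible positions.

Replacing $e^{-\beta_td_H(P_0,P)}$ in (4) by this indicator gives the exact lookup of [1]. It is the unique optimal prediction on every patch that has a masked center and positive probability. The loss places no condition on other patches. The proof is the same, as we note at the end of Appendix B.1.

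## 4 Conclusion

The Boltzmann kernel is the posterior of one random patch, and the constrained loss is the cross-entropy of that same experiment. Changing the window or the group changes the prior on patches, while changing the corruption changes the likelihood. These statements concern exact minimizers. How closely trained networks approach them is an empirical question, studied in [1].

# Appendix

## A Memorization by coupling

We run the sampler alongside the exact reverse chain and bound the probability that they separate. Two ideas come from [1]: an error requires two tokens to consult the data in the same step, and the last step can be split at radius $\delta_D/4$. The coupling replaces the subset expansions and the total variation recursion used there. Couplings with the exact reverse chain also appear in the analysis of tau-leaping [6].

### A.1 The two chains

Write $a_n=\alpha_{t_n}$ and $\lambda_n=a_n/a_{n-1}$. The forward chain starts from $X_0\sim\mathrm{Unif}(D)$. At step $n$ it keeps each token with probability $\lambda_n$ and otherwise resamples it uniformly, so $X_N$ is uniform on $\mathcal V^d$. Given $X_n$ and $X_0$, the tokens of $X_{n-1}$ are independent. By Bayes' rule, a token with current value $u$ and clean value $c$ moves to $v$ with probability

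$$
R_n(v\mid u,c)=\Big(\lambda_n\mathbf 1_{\{v=u\}}+\frac{1-\lambda_n}{K}\Big)\frac{q_{t_{n-1}}(v\mid c)}{q_{t_n}(u\mid c)}.
\tag{5}
$$

Both reverse chains start uniformly and move their tokens by (5). At a state $x$, they differ only in where the clean values come from.

- The *exact chain* takes all of them from one draw of $q_{\rm emp}(\cdot\mid x)$. It has the law of $(X_N,\dots,X_0)$.
- The *ancestral sampler* makes independent draws $Z_1,\dots,Z_d$ from $q_{\rm emp}(\cdot\mid x)$ and uses $Z_k^{(k)}$ at position $k$.

### A.2 Proof of Proposition 1

*Few tokens need a clean value.* For $2\le n<N$, equation (1) and $\beta_{t_{n-1}}\ge\beta_{t_n}$ give

$$R_n(u\mid u,c)\ge\lambda_n\frac{1-a_{n-1}}{1-a_n}=1-h_n .$$

For $n=N$ we have $R_N(v\mid u,c)=q_{t_{N-1}}(v\mid c)\ge(1-h_N)/K$ for all $v$. In both cases a part of $R_n(\cdot\mid u,c)$ of mass $1-h_n$ does not depend on $c$. So each token can toss an independent coin. With probability $1-h_n$ it moves according to that part. Otherwise it *reads* $c$ and moves according to the remainder. In the last step, $n=1$, every token reads and outputs $c$.

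*The coupling.* Start the chains at the same state and give them the same coins. Let the exact chain use the draw $Z_k$ of the first reader $k$, or $Z_1$ if nobody reads. This is a posterior draw independent of the coins, as required. Let each token make the same move in both chains unless it reads different values in them. If the chains separate, continue them independently.

Separation requires two readers. At step $n\ge2$ it therefore has probability at most $\binom d2h_n^2$.

At the last step it requires $Z_l\ne X_0$ for some $l$. The distance $d_H(X_0,X_1)$ has mean $d\rho$, so it exceeds $\delta_D/4$ with probability at most $4d\rho/\delta_D$. When it does not, every other training sample is at distance at least $3\delta_D/4$ from $X_1$, and so has posterior weight at most $e^{-\beta_{t_1}\delta_D/2}$. A union bound over the draws and these samples gives the last term of (3).

Adding the bounds shows that $\mathbb P(\hat x\ne X_0)$ is at most the right-hand side of (3). Since $X_0\sim\mathrm{Unif}(D)$, this proves (3).

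*Refinement.* Fix $t_1$ near $0$ and $t_{N-1}$ near $1$, so that $h_N$ and the last two terms are small. Put $M=1/(a_{N-1}(1-a_1))$ and $\Delta_n=a_{n-1}-a_n$. For $2\le n<N$ we have $h_n\le M\Delta_n$. Hence $\sum_{n=2}^{N-1}h_n^2\le M^2\max_{2\le n<N}\Delta_n$, which tends to $0$ as the interior grid is refined. ∎

### A.3 Every fine grid memorizes

The bound (3) needs specially chosen grids. For $\alpha_t=1-t$ and $N\ge3$ equal steps, $h_2>1/2$, so (3) is vacuous when $d\ge3$. The same coupling removes this limitation. We do not optimize the rate; see [6, 9] for quantitative analyses of related samplers.

**Corollary.** With $\varepsilon=\max_n\Delta_n$, the total variation in (3) is at most $d^2(K+1)^2\varepsilon\,(1+\log(1/\varepsilon))$.

*Proof.* Let $n\ge2$ and $\eta=(1-\lambda_n)/(1-a_n)$. As above, the first summand of (5) puts mass at least $1-\eta$ on $u$. By (1), the second puts mass at least $\eta(1-a_{n-1})e^{-\beta_{t_n}}/K$ on every $v$. Since $1-e^{-\beta_{t_n}}\le Ka_n$, we may use the reading probability

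$$
r_n=\eta\big(1-(1-a_{n-1})e^{-\beta_{t_n}}\big)\le\eta\,(a_{n-1}+Ka_n)\le\frac{(K+1)\Delta_n}{1-a_n}.
$$

The final bound also holds for $r_1=1$.

Separation at step $n$ requires readers $k<l$ with $Z_k^{(l)}\ne Z_l^{(l)}$. We bound this event at the exact state $X_n$, whether or not the chains have already separated. Each pair $(Z_k,X_n)$ has the law of $(X_0,X_n)$, so each draw disagrees with $X_n$ at $l$ with probability at most $1-a_n$. The coins are independent of the state and the draws. Hence

$$
\mathbb P(\hat x\ne X_0)\le\sum_{n=1}^N\binom d2r_n^2\cdot2(1-a_n)\le d^2(K+1)^2\sum_{n=1}^N\frac{\Delta_n^2}{1-a_n}.
$$

The $n$-th term of the last sum is at most $\int_{1-a_{n-1}}^{1-a_n}\min(1,\varepsilon/s)\,ds$. These integrals add up to $\varepsilon(1+\log(1/\varepsilon))$. ∎

## B Proofs for local and equivariant denoisers

We use Gibbs' inequality: for distributions $r,s$ on a finite set, $\mathrm{KL}(r\|s)=\sum_cr(c)\log\frac{r(c)}{s(c)}\ge0$, with equality exactly when $r=s$.

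### B.1 Proof of the main theorem

Translating position $k$ to $0$ shows that every local, equivariant denoiser has the form $p_k(c\mid x)=f(c\mid x[k])$ for a single map $f$ from patches to distributions. Conversely, every such $f$ defines a local, equivariant denoiser.

Draw $k$ uniformly and independently of $(x_0,x_t)$. Put $N_0=x_0[k]$, $N_t=x_t[k]$ and $C=\mathrm{center}(N_0)$. Then (2) reads

$$
\mathcal L_t(f)=d\;\mathbb E\big[-\log f(C\mid N_t)\big].
$$

The patch $N_0$ is a uniform entry of $\mathcal N(D)$, and by (1) the likelihood of $N_t$ given $N_0$ is a constant times $e^{-\beta_td_H(N_0,N_t)}$. So (4) is Bayes' rule for the law of $C$ given $N_t$. Conditioning on $N_t$ gives

$$
\mathcal L_t(f)-\mathcal L_t(B)
=d\;\mathbb E\log\frac{B(C\mid N_t)}{f(C\mid N_t)}
=d\;\mathbb E\,\mathrm{KL}\big(B(\cdot\mid N_t)\,\big\|\,f(\cdot\mid N_t)\big)\ \ge\ 0.
\tag{6}
$$

Every patch has positive probability because $\alpha_t<1$, so equality holds only for $f=B$. ∎

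**Masked corruption.** With the likelihood of Section 3, Bayes' rule gives the exact lookup in place of $B$. The loss acquires the indicator that $\mathrm{center}(N_t)$ is masked. This is a function of $N_t$, so (6) holds with that indicator inside the expectations. The claims of Section 3 follow.

### B.2 Arbitrary group actions

The main result of [1] is asserted for every transitive action, with the kernel written out for translations. For a general action we draw a group element in place of a position.

Let $G$ act on the positions. We may replace $G$ by the finite group of permutations it induces. Set $(g\cdot x)^{(j)}=x^{(g^{-1}j)}$. Equivariance means $p_{gk}(\cdot\mid g\cdot x)=p_k(\cdot\mid x)$. Locality means that $p_k$ sees only the tokens in a prescribed set $\Omega_k\ni k$.

Fix a position $o$ and define

$$
\Omega=\bigcap_{g\in G}g^{-1}\Omega_{go},\qquad x[g]=\big(x^{(gj)}\big)_{j\in\Omega}.
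$$

In the usual case $\Omega_{gk}=g\Omega_k$, the set $\Omega$ is just $\Omega_o$. The center of a patch is its entry at $o$, and $\mathcal N(D)$ lists the patches $y[g]$ for $y\in D$ and $g\in G$.

> **Proposition 3 (Any group).** There is a unique optimal local, equivariant denoiser. On the orbit of $o$ it is $p^\star_{go}(c\mid x)=B(c\mid x[g])$, with $B$ as in (4).

*Proof.* Neither the loss nor the constraints link different orbits, so we treat the orbit of $o$ alone. For every $g$ we have $p_o(\cdot\mid x)=p_{go}(\cdot\mid g\cdot x)$, so $p_o$ ignores each token outside $g^{-1}\Omega_{go}$. Thus $p_o$ is a function $f$ of the tokens in $\Omega$, and $p_{go}(c\mid x)=f(c\mid x[g])$.

If $g$ is uniform in $G$, then $go$ is uniform in the orbit. Taking $N_0=x_0[g]$ and $N_t=x_t[g]$ gives (6), with $d$ replaced by the size of the orbit.

It remains to check that $f=B$ defines an admissible denoiser. If $h$ fixes $o$, then $h\Omega=\Omega$, and $x[gh]$ is $x[g]$ with its entries permuted by $h$. This permutation preserves centers, Hamming distances and the multiplicities in $\mathcal N(D)$. Hence $B(c\mid x[g])$ depends on $g$ only through $go$. The resulting denoiser is local because $g\Omega\subseteq\Omega_{go}$, and equivariant because $(g'\cdot x)[g'g]=x[g]$. ∎

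For the trivial group this is the locality result [1, Proposition 2]. If, in addition, every window is the whole sample, it is the unconstrained optimum used in Section 2.

## C The GIDD loss

In GIDD [7], a clean token $c$ is corrupted according to $q_c=\alpha_t\delta_c+(1-\alpha_t)\pi_t$, for a mixing distribution $\pi_t$ and $0<\alpha_t<1$. A prediction $f$ is scored through $Q_f=\alpha_tf+(1-\alpha_t)\pi_t$. The loss at a position with noisy token $z$ is $w_t(z,c)\,J_z(q_c,Q_f)$, where $w_t\ge0$ is a given weight and

$$
J_z(r,Q)=\mathrm{KL}(r\|Q)+\frac{r(z)}{Q(z)}-\log\frac{r(z)}{Q(z)}-1 .
$$

This quantity is nonnegative and vanishes exactly when $r=Q$.

Draw a random patch as in Appendix B.1 and condition on $N_t$, which determines $z=\mathrm{center}(N_t)$. Let $W=\mathbb E[w_t(z,C)\mid N_t]$. Patches with $W=0$ do not enter the loss. On the others, the optimal local, translation-equivariant prediction is

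$$
f^\star(c\mid N_t)=\frac{w_t(z,c)\,\mathbb P(C=c\mid N_t)}{W},
$$

as found in [1]. This follows from the usual argument for Bregman means [8]. Apart from terms free of $Q$, the function $J_z(r,Q)$ is affine in $r$. Also $\sum_cf^\star(c\mid N_t)\,q_c=Q_{f^\star}$. The conditional loss is therefore a constant plus $W J_z(Q_{f^\star},Q_f)$. It is minimal exactly when $Q_f=Q_{f^\star}$, that is, when $f=f^\star$. ∎
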